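# Sharp terminal-error rates for generalized moment expansion with nonlinear moments

Claude

*Autonomous unpublished manuscript*

## Summary

Moment-expansion methods for robust optimal control summarize a time-varying uncertainty by $N$ numbers and enclose all responses compatible with them. Houska, Li, and Chachuat use linear moments and bound the diameter of this set by $O(N^{-1/2})$ for uncertainty-affine dynamics. We determine how much can be gained at the final time by any choice of moments of degree $d$. This class contains all continuous polynomials of degree $d$ in the uncertainty and all $d$-fold integrals with continuous kernels. Each moment may also depend continuously on the preceding ones.

We assume smooth dynamics, a fixed piecewise smooth control, a constant compact uncertainty set, and bounded trajectories. The uncertainty may enter nonlinearly. The best worst-case diameter then has exact order $N^{-r_d}$, where $r_d+1$ is the length of the shortest Lie bracket that involves the uncertainty more than $d$ times and is nonzero at a reachable point. If there is no such bracket, the diameter decays faster than every power of $N$. For robustly feasible turning maneuvers of the robot arm studied by these authors, the exact order is $N^{-(2d+2)}$.

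**KEYWORDS** Lie brackets, lower bounds, moment expansion, necklace splitting, robust optimal control

## 1 | INTRODUCTION

A rigorous method for robust optimal control must account for an infinite-dimensional set of disturbances with finitely many variables. Houska, Li, and Chachuat [1] retain the first $N$ orthogonal moments of the disturbance and enclose the effect of the rest. Building on work in global optimization [2,3], they bound the resulting discretization error set by $O(N^{-1/2})$. They also identify affine dependence on the uncertainty as a limitation of their approach. Since each additional moment is expensive, it matters how small this set could be made by a better choice of moments, including nonlinear ones.

Earlier work on this question consists of constructions and lower bounds. Among the constructions, Živanović Gonzalez et al. [4] obtain higher-order enclosures by matching linear moments on each time step. Grüne and Kloeden [5] reach arbitrary order with iterated integrals, which are polynomial functionals of the input. Schemes based on the Chen–Strichartz formula [6] use the same information, and Ferrucci, Perrée, and Lyons [7] optimize the storage within this family. These results leave open whether other nonlinear moments could do substantially better.

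The closest lower bounds concern linear information. For stochastic equations, Clark and Cameron [8] found an order barrier for point samples, which Dickinson [9] extended to linear functionals. In the worst-case setting, Gusev, Romanenkova, and Zaytsev [10] prove the sharp rate $N^{-1}$ for adaptive point samples of a planar driver of bounded speed, when a first Lie bracket acts nondegenerately. We know of no corresponding bound for arbitrary quadratic moments.

Two standard arguments fail in that case. One cannot perturb a fixed nominal input $w^\circ$ without changing its moments, because the single moment $\|w-w^\circ\|_{L_2}^2$ isolates it. Nor can one use continuity alone, as in the theory of nonlinear widths [11], because the terminal state is itself a continuous finite-dimensional summary of the input.

This study finds the optimal exponent for every degree $d$ and every system satisfying the assumptions below. The main contribution is the lower bound for $d\ge2$, although the proof also covers $d=1$. Section 2 defines the admissible moments and the exponent. Section 3 proves the upper bound by adapting classical series methods. Section 4 proves the lower bound by necklace splitting, using inputs constructed in Appendix A. Section 5 evaluates the exponent for the robot arm of [1].

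## 2 | PROBLEM FORMULATION AND PRELIMINARIES

We consider the uncertain system

$$\dot x(t)=f(t,x(t),w(t)),\qquad x(0)=x_0\in\mathbb R^{n_x},\qquad t\in[0,T]. \tag{1}$$

The control is fixed and absorbed into the time dependence of $f$. The uncertainty belongs to the set $\mathcal W$ of measurable functions $[0,T]\to W$, equipped with the $L_1$ metric. We denote the solution by $\xi[t,w]$ and the reachable tube by

$$\mathcal R:=\{(t,\xi[t,w])\mid t\in[0,T],\ w\in\mathcal W\}.$$

**Assumption 1.** The set $W\subset\mathbb R^{n_w}$ is nonempty and compact.

**Assumption 2.** The function $f$ and all its partial derivatives with respect to $(t,x)$ are bounded and continuous on $\mathbb R\times\mathbb R^{n_x}\times W$.

It suffices that these derivatives be continuous near a compact set containing $\mathcal R$, since a cutoff then enforces Assumption 2. Piecewise smooth controls are covered in Remark 1. Throughout, $d\ge1$ is an integer. Constants may depend on the system, on $d$, and on the order of an expansion, but never on $N$ or on the moments.

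### 2.1 | Moments of degree $d$

**Definition 1.** A functional $Q:\mathcal W\to\mathbb R$ has *degree at most $d$* if, for all $w,w'\in\mathcal W$ and all pairwise disjoint measurable sets $I_1,\dots,I_{d+1}\subseteq[0,T]$,

$$\sum_{P\subseteq\{1,\dots,d+1\}}(-1)^{|P|}Q(w_P)=0. \tag{2}$$

Here $w_P$ equals $w'$ on $\bigcup_{k\in P}I_k$ and $w$ elsewhere. A *moment map of size $N$ and degree at most $d$* is a map $\sigma:\mathcal W\to\mathbb R^N$ of the form

$$\sigma_j(w)=Q_j\big(w;\sigma_1(w),\dots,\sigma_{j-1}(w)\big),$$

where $Q_j$ is continuous on $\mathcal W\times\mathbb R^{j-1}$ and each $Q_j(\cdot\,;y)$ has degree at most $d$. The map is *nonadaptive* if no $Q_j$ depends on $y$.

Every continuous polynomial of degree at most $d$ on $L_2$ qualifies, because (2) is a finite difference of order $d+1$. So does every integral

$$Q(w)=\int_{[0,T]^d}K\big(t_1,\dots,t_d,w(t_1),\dots,w(t_d)\big)\,dt \tag{3}$$

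whose kernel is bounded, measurable in the times, and continuous in the remaining arguments. Indeed, for given $t_1,\dots,t_d$, some $I_k$ contains none of these times, so the integrands in (2) cancel in pairs.

The quantity of interest is

$$e_d(N):=\inf_\sigma\ \sup\big\{\|\xi[T,w]-\xi[T,w']\|\ \big|\ \sigma(w)=\sigma(w')\big\}, \tag{4}$$

where $\sigma$ ranges over all moment maps of size $N$ and degree at most $d$. For the moments of [1], the supremum is the largest diameter of the terminal discretization error set. A lower bound on (4) applies to every enclosure computed from the moments, however they are processed.

### 2.2 | Lie brackets and series expansion

For $v\in W$, let $F_v:=\partial_t+f(t,x,v)\cdot\partial_x$, regarded as a differential operator on $\mathbb R^{1+n_x}$. Fix $\bar v\in W$, and set

$$A:=F_{\bar v},\qquad Y_v:=F_v-A.$$

A *bracket of length $k$ and degree $p$* is a vector field $[\dots[[X_1,X_2],X_3],\dots,X_k]$ in which $p$ entries have the form $Y_v$, possibly with different values of $v$, and the others equal $A$.

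**Definition 2.** The number $r_d+1$ is the smallest length of a bracket of degree greater than $d$ that is nonzero somewhere on $\mathcal R$. If there is no such bracket, $r_d:=\infty$.

Clearly $r_d\ge d$. Changing $\bar v$ replaces a bracket by a linear combination of brackets of the same length and no smaller degree. Hence $r_d$ does not depend on $\bar v$.

Let $\mathcal A$ be the algebra of differential operators with smooth coefficients that preserve the set of smooth functions vanishing on $\mathcal R$. Write $D\equiv D'$ if $(D-D')\rho$ vanishes on $\mathcal R$ for every smooth function $\rho$.

**Lemma 1.** Every $F_v$ belongs to $\mathcal A$, and $\equiv$ is compatible with sums and products in $\mathcal A$.

**Proof.** Suppose that $\rho$ vanishes on $\mathcal R$. A trajectory reaching $(t,x)\in\mathcal R$ with $t<T$ can be continued with the constant input $v$. Differentiating along it gives $F_v\rho(t,x)=0$. The case $t=T$ follows by continuity. Finally, if $D\equiv0$ and $D'\in\mathcal A$, the definitions give $DD'\equiv0$ and $D'D\equiv0$. ∎

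For an input $w$ on $[t,t+h]$, put

$$S_k:=\int_{t<\tau_1<\dots<\tau_k<t+h}F_{w(\tau_1)}\cdots F_{w(\tau_k)}\,d\tau .$$

With $\iota(t,x):=x$, repeated integration of (1) yields the Chen–Fliess expansion

$$\xi[t+h,w]=\xi[t,w]+\sum_{j=1}^{k}(S_j\iota)(t,\xi[t,w])+O(h^{k+1}), \tag{5}$$

uniformly in $w$. Define $\Omega_k$ by the formal identity $\log(1+\sum_k\varepsilon^kS_k)=\sum_k\varepsilon^k\Omega_k$. The Chen–Strichartz formula [6] states that

$$\Omega_k=\sum_{\pi}c_\pi\int_{t<\tau_1<\dots<\tau_k<t+h}[\dots[F_{w(\tau_{\pi(1)})},F_{w(\tau_{\pi(2)})}],\dots,F_{w(\tau_{\pi(k)})}]\,d\tau, \tag{6}$$

where $\pi$ runs over the permutations of $\{1,\dots,k\}$ and the $c_\pi$ are universal constants.

Substitute $F_v=A+Y_v$ in (6), and let $\widetilde\Omega_k$ collect the brackets of degree at most $d$. At any given point, each coefficient of $\widetilde\Omega_k$, and each derivative of such a coefficient, is a functional of the form (3). The operators $S_k$, $\Omega_k$, and $\widetilde\Omega_k$ belong to $\mathcal A$, and Definition 2 gives

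$$\Omega_k\equiv\widetilde\Omega_k\qquad\text{for }k\le r_d. \tag{7}$$

## 3 | NONLINEAR MOMENT EXPANSION WITH RIGOROUS ERROR ESTIMATE

We call $f$ *separable* if $f(t,x,v)=\sum_{i=1}^m\eta_i(v)f_i(t,x)$ with continuous scalar functions $\eta_i$ and smooth $f_i$. This includes affine and polynomial dependence on the uncertainty. The following construction is a one-step series method in the manner of [5,6], with the terms of degree greater than $d$ removed from the logarithm.

**Theorem 1.** Under Assumptions 1 and 2, for every integer $r$ with $1\le r\le r_d$ there is a constant $C$ such that

$$e_d(N)\le CN^{-r}\qquad\text{for all }N\ge1.$$

If $f$ is separable, nonadaptive moments achieve this bound. If $f$ is affine in the uncertainty, they can be taken to be polynomials of degree at most $d$.

**Proof.** Let $h=T/M$ and $t_j=jh$. On $[t_j,t_{j+1}]$, let $\widetilde S_k$ be the coefficient of $\varepsilon^k$ in $\exp(\sum_{i=1}^r\varepsilon^i\widetilde\Omega_i)$, and define

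$$\Psi_j(x):=x+\sum_{k=1}^r(\widetilde S_k\iota)(t_j,x).$$

By (7) and Lemma 1, $\widetilde S_k\equiv S_k$ for $k\le r$. Thus (5) gives

$$\xi[t_{j+1},w]=\Psi_j(\xi[t_j,w])+O(h^{r+1}).$$

The derivatives of $\widetilde S_k\iota$ are $O(h^k)$, so $\Psi_j$ has global Lipschitz constant $1+O(h)$. By the discrete Gronwall inequality, the iterates $\hat x_0=x_0$, $\hat x_{j+1}=\Psi_j(\hat x_j)$ satisfy

$$\|\hat x_M-\xi[T,w]\|=O(h^r). \tag{8}$$

The increment $\hat x_{j+1}-\hat x_j$ is a polynomial in the derivatives of order less than $r$ of the coefficients of $\widetilde\Omega_1,\dots,\widetilde\Omega_r$, evaluated at $(t_j,\hat x_j)$. Take these numbers as the moments of step $j$. They have the form (3) and depend continuously on $\hat x_j$, which is a polynomial in the earlier moments. Their number $N_0$ per step is independent of $M$.

Inputs with equal moments produce the same $\hat x_M$. Hence (8) proves the bound for $N\ge N_0$ with $M=\lfloor N/N_0\rfloor$. For $N<N_0$, it follows from boundedness of the responses.

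If $f$ is separable, put $\eta_0:=1$. The whole map $\Psi_j$ is then determined by the integrals

$$\int_{t_j<\tau_1<\dots<\tau_k<t_{j+1}}\eta_{i_1}(w(\tau_1))\cdots\eta_{i_k}(w(\tau_k))\,d\tau,\qquad k\le r, \tag{9}$$

with at most $d$ nonzero indices. These are nonadaptive moments of degree at most $d$. In the affine case, they are polynomials in $w$. ∎

## 4 | LOWER BOUNDS VIA NECKLACE SPLITTING

The idea is to let the input depend on $p>d$ signs, each acting on its own set of times. A moment of degree at most $d$ has no correlation with the product of these signs. We use topology to remove all its other dependence on them, while arranging that the terminal state responds to their product. The same property of parity underlies classical lower bounds for perceptrons [12].

Let

$$\Gamma:=\{-1,1\}^p,\qquad\chi(g):=g_1\cdots g_p,\qquad G:=\{g\in\Gamma\mid\chi(g)=1\}.$$

Both $\Gamma$ and $G$ are groups under componentwise multiplication.

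**Definition 3.** A *$p$-pattern* is a family of functions $q^g:[0,1]\to W$, $g\in\Gamma$, with a common finite partition into intervals, on each of which $q^g$ is constant in time and depends on at most one coordinate of $g$. A *copy* of $q^g$ on an interval is obtained by an increasing affine change of time.

The next lemma uses the configuration space of Alon's necklace-splitting problem [13]. It relies on the following case of Volovikov's theorem [14], also stated in [15, Theorem 2.4].

> Let $G\cong(\mathbb Z/2)^k$, $k\ge1$, act freely on a finite $(n-1)$-connected complex $E$. Let $V$ be an $n$-dimensional orthogonal representation of $G$ with no nonzero vector fixed by all of $G$. Then every continuous equivariant map $E\to V$ has a zero.

**Lemma 2.** Let $q$ be a $p$-pattern with $p>d$, let $J\subseteq[0,T]$ be an interval of positive length, and let $w^\circ\in\mathcal W$. For every moment map $\sigma$ of size $N$ and degree at most $d$, there are a partition of $J$ into at most $2^pN$ intervals $J_i$ and labels $\gamma_i\in G$ such that the inputs

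$$w^g:=\begin{cases}\text{the copy of }q^{\gamma_ig}&\text{on }J_i,\\ w^\circ&\text{outside }J\end{cases}$$

have the same moments $\sigma(w^g)$ for all $g\in\Gamma$.

**Proof.** Put $n:=(2^p-2)N$, so that $n+1\le2^pN$. Let $E$ consist of the tuples $\nu=(h_i,\gamma_i)_{i=0}^n$ with $h_i\ge0$, $\sum_ih_i=|J|$, and $\gamma_i\in G$, where $\gamma_i$ is disregarded if $h_i=0$. This is the join of $n+1$ copies of $G$, so it is $(n-1)$-connected. The group $G$ acts freely on it by multiplying all labels.

Each $\nu$ defines consecutive intervals of lengths $h_i$, and hence inputs $w_\nu^g$. These depend continuously on $\nu$ in $L_1$ and satisfy $w^g_{\gamma\nu}=w_\nu^{\gamma g}$. Define recursively

$$y_j(\nu):=2^{-p}\sum_{g\in\Gamma}Q_j\big(w_\nu^g;y_1(\nu),\dots,y_{j-1}(\nu)\big),$$

and set

$$\Theta_j(\nu)(g):=Q_j\big(w_\nu^g;y_1(\nu),\dots,y_{j-1}(\nu)\big)-y_j(\nu).$$

By induction, each $y_j$ is continuous and $G$-invariant. Therefore $\Theta$ is continuous, and $\Theta(\gamma\nu)(g)=\Theta(\nu)(\gamma g)$.

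For fixed $\nu$, the coordinates of $g$ affect $w_\nu^g$ on pairwise disjoint sets of times. Apply (2) to the first $d+1$ coordinates, and then sum over the others. This shows that $\Theta$ takes values in

$$V:=\Big\{\zeta:\Gamma\to\mathbb R^N\ \Big|\ \sum_g\zeta(g)=0,\quad\sum_g\chi(g)\zeta(g)=0\Big\},$$

which has dimension $n$. A $G$-invariant element of $V$ is constant on $G$ and on its complement, and the two constraints force both constants to vanish.

Volovikov's theorem now gives a $\nu$ with $\Theta(\nu)=0$. Induction on $j$ yields $\sigma_j(w_\nu^g)=y_j(\nu)$ for all $g$. ∎

Lemma 2 gives no control over the interval lengths or the labels. We therefore need a pattern whose effect accumulates for every such choice.

**Lemma 3.** Suppose that Assumptions 1 and 2 hold and $\ell:=r_d+1<\infty$. Then there exist

- a $p$-pattern $q$ with $p>d$,
- a point $z_*=(t_*,x_*)\in\mathcal R$ with $t_*<T$, and
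- bounded Lipschitz maps $s_1,\dots,s_\ell,b:\mathbb R^{1+n_x}\to\mathbb R^{n_x}$ with $b(z_*)\neq0$,

with the following property. Whenever $w\in\mathcal W$ equals the copy of $q^g$ on $[t,t+h]$, and $z=(t,\xi[t,w])$,

$$\xi[t+h,w]=\xi[t,w]+\sum_{k=1}^{\ell}h^ks_k(z)+\chi(g)\,h^\ell b(z)+O(h^{\ell+1}), \tag{10}$$

with a uniform remainder.

**Proof.** See Appendix A. ∎

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $r_d<\infty$. There is a constant $c>0$ such that, for every $N\ge1$ and every moment map $\sigma$ of size $N$ and degree at most $d$, some $w,w'\in\mathcal W$ satisfy

$$\sigma(w)=\sigma(w'),\qquad\|\xi[T,w]-\xi[T,w']\|\ge cN^{-r_d}.$$

Consequently,

$$cN^{-r_d}\le e_d(N)\le CN^{-r_d}.$$

**Proof.** Take the data of Lemma 3 and an input $w^\circ$ with $\xi[t_*,w^\circ]=x_*$. Let $J=[t_*,t_*+\tau]$, where $0<\tau\le\min\{1,T-t_*\}$ will be chosen independently of $N$ and $\sigma$.

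Apply Lemma 2 and discard intervals of length zero. Denote the remaining lengths by $h_1,\dots,h_M$, where $M\le2^pN$. Choose $g\in G$ and $g'\notin G$, and put $w=w^g$ and $w'=w^{g'}$. These inputs have equal moments, and

$$\chi(\gamma_ig)=1,\qquad\chi(\gamma_ig')=-1\qquad\text{for every }i.$$

Let $\delta_i$ be the difference of their responses at the end of the $i$th interval, with $\delta_0=0$. During $J$, both trajectories stay within $O(\tau)$ of $z_*$. Subtracting the two instances of (10) gives

$$\|\delta_i-\delta_{i-1}-2h_i^\ell b(z_*)\|\le K_1\big(h_i\|\delta_{i-1}\|+\tau h_i^\ell\big). \tag{11}$$

Here and below, the constants $K_j$ are independent of $\tau$ and of the partition.

Set $H:=\sum_ih_i^\ell$. The discrete Gronwall inequality gives $\max_i\|\delta_i\|\le K_2H$. Summing (11), we obtain

$$\|\delta_M-2Hb(z_*)\|\le K_3\tau H.$$

Fix $\tau$ so that $K_3\tau\le\|b(z_*)\|$. By convexity of $h\mapsto h^\ell$,

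$$\|\delta_M\|\ge\|b(z_*)\|\,H\ge\|b(z_*)\|\,\tau^\ell M^{1-\ell}\ge\|b(z_*)\|\,\tau^\ell(2^pN)^{-r_d}.$$

The two inputs agree after $J$. If $\Lambda$ is a Lipschitz constant of $f$ in $x$, Gronwall's inequality in reverse time shows that the terminal distance is at least $e^{-\Lambda T}\|\delta_M\|$. The upper bound is Theorem 1. ∎

In particular, for separable dynamics with $r_d<\infty$, the local integrals (9) are optimal up to a constant factor among all moment maps of the same degree.

**Remark 1.** For a piecewise smooth control, Assumption 2 holds separately on finitely many closed time intervals. Define $r_d$ as the minimum of the values obtained on these intervals. Lemma 1 holds on each of them, the grid in Theorem 1 can include their endpoints, and the window $J$ in Theorem 2 lies in one of them. Both theorems therefore remain valid.

**Corollary 1.** Under Assumptions 1 and 2, the following statements hold.

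1. Every system satisfies $e_d(N)=O(N^{-d})$. One scalar system attains this order for all $d$.
2. Suppose that $f=a(t,x)+B(t)v$ near $\mathcal R$, as in [1], and that $W$ has nonempty interior. Then $e_d(N)=O(N^{-(d+1)})$. This order is exact if and only if
$$D_x^{d+1}a(t,x)[B(t)e,\dots,B(t)e]\ne0$$
for some $(t,x)\in\mathcal R$ and $e\in\mathbb R^{n_w}$.

**Proof.** The first bound follows from $r_d\ge d$. For sharpness, take $\dot x=\cos(x-w)$ with $x_0=0$ and $W=[0,2\pi]$. The fields $Y_v$ span $X=\cos x\,\partial_x$ and $X'=\sin x\,\partial_x$. Since $[X,X']=\partial_x$ and $[\partial_x,X']=X$, brackets of the $Y_v$ of every length are nonzero at the initial point. Thus $r_d=d$.

In the second case, the fields $Y_v$ commute, so a nonzero bracket of degree greater than $d$ must contain $A$. Hence $r_d\ge d+1$. At length $d+2$, the only entry $A$ must be among the first two, and the bracket equals

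$$\pm D_x^{d+1}a\,[B(v_1-\bar v),\dots,B(v_{d+1}-\bar v)]\cdot\partial_x.$$

The differences $v-\bar v$ span $\mathbb R^{n_w}$, so polarization gives the criterion. ∎

These gains do not extend to path constraints in general, even if only the peak of one state is needed.

**Proposition 1.** Let $\dot x=w$, $x_0=0$, and $W=[-1,1]$. For every moment map of size $N$ and degree at most $d$, there are inputs $w,w'$ with equal moments and

$$\max_t\xi[t,w]-\max_t\xi[t,w']\ge\frac{T}{(d+1)4^{d+1}N}.$$

Conversely, $N$ linear moments determine the peak to within $T/N$.

**Proof.** Put $p=d+1$. To $g\in\Gamma$ associate the excursion with successive slopes $g_1,\dots,g_p,-g_p,\dots,-g_1$, each held for unit time. It returns to zero. Its height is $p$ if all $g_k=1$, and at most $p-1$ otherwise.

Concatenate the excursions associated with $\gamma g$, $\gamma\in G$. The result has duration $p2^p$. Its height is $p$ for $g\in G$ and at most $p-1$ for $g\notin G$. Rescaling time gives a $p$-pattern, to which we apply Lemma 2 with $J=[0,T]$. The peaks for $g\in G$ and $g'\notin G$ differ by at least $\max_i|J_i|/(p2^p)$, and $\max_i|J_i|\ge T/(2^pN)$.

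For the converse, take as moments the values of $\xi$ on a uniform grid. ∎

## 5 | CASE STUDY

With the control fixed, the robot arm of [1] has the form

$$\dot\phi=\omega,\qquad\dot\theta=\psi,\qquad\dot\omega=\alpha_1(t,\theta)-2\omega\psi\cot\theta,\qquad\dot\psi=\alpha_2(t,\theta)+\omega^2\sin\theta\cos\theta+w,$$

with $w(t)\in[-0.5,0.5]$. The functions $\alpha_1$ and $\alpha_2$ collect the motor torques and gravity. They are smooth in $\theta$ and piecewise smooth in $t$.

**Proposition 2.** Suppose that all trajectories stay in a compact subset of $\{0<\theta<\pi\}$ and that $\omega$ does not vanish identically on $\mathcal R$. Then $r_d=2d+2$ for every $d\ge1$.

Both conditions hold for every robustly feasible maneuver in [1] that turns the arm in the $\phi$ direction.

**Proof.** By Remark 1, we may work on one smooth time interval. Vanishing of brackets does not depend on coordinates, so we replace $\omega$ by $L:=\omega\sin^2\theta$. With $\bar v=0$, every $Y_v$ is a multiple of $Y=\partial_\psi$, and

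$$A=\partial_t+\psi\,\partial_\theta+\frac{L}{\sin^2\theta}\,\partial_\phi+\alpha_1\sin^2\theta\,\partial_L+\Big(\alpha_2+\frac{L^2\cos\theta}{\sin^3\theta}\Big)\partial_\psi .$$

On functions polynomial in $\psi$, the operator $A$ raises the degree by at most one, whereas $Y$ lowers it by one.

Apply a product of these operators, with $p\ge2$ factors $Y$, to one of the coordinates $\phi,L,\psi$. If $Y$ acts first, it produces a constant, and the final result is zero. If $A$ acts first, it produces a function independent of $\psi$, and a nonzero result requires at least $p$ further factors $A$. For the coordinate $\theta$, the first factor must be $A$, which produces $\psi$ and returns us to the preceding case. The coordinate $t$ is always annihilated.

Thus a nonzero bracket of degree $p\ge2$ has length at least $2p+1$. This proves $r_d\ge2d+2$.

For the converse, choose a time interval on which $L$ is nonzero at some reachable point. Since $[Y,A]=\partial_\theta$, the Jacobi identity expresses $\operatorname{ad}_{\partial_\theta}^{d+1}A$ as a linear combination of brackets of length $2d+3$ and degree $d+1$. Its $\phi$ component is

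$$L\,\partial_\theta^{d+1}\big(1/\sin^{2}\theta\big).$$

If this vanished on $\mathcal R$, so would all its $\theta$ derivatives, by Lemma 1. At a reachable point with $L\ne0$, every derivative of $1/\sin^{2}\theta$ of order greater than $d$ would then be zero. This is impossible, because that function is analytic on $(0,\pi)$ and is not a polynomial. ∎

The best terminal error for the arm therefore has order $N^{-4}$ with linear moments, $N^{-6}$ with quadratic moments, and $N^{-8}$ with cubic moments. The integrals (9) attain each of these orders.

## 6 | CONCLUSIONS

For smooth systems with a compact uncertainty set, one Lie bracket index determines the best terminal accuracy of a moment expansion of any fixed degree. Local moments attain the rate $N^{-r_d}$ (Theorem 1). When $r_d$ is finite, no choice of kernels or continuous adaptation improves it (Theorem 2). Nonlinear moments thus remove the need for affine uncertainty and can raise the terminal rate, although the peak of a simple integrator remains limited to order $1/N$.

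The results concern the size of the error set. They give no lower bound on the optimality gap of a particular robust control problem, and they do not address the cost of optimizing over the attainable moments. Theorem 2 also excludes discontinuous rules for choosing the next moment. Such rules can be very powerful for general continuous measurements [16], and we do not know whether they help at a fixed degree $d\ge2$.

## REFERENCES

1. Houska B, Li JC, Chachuat B. Towards rigorous robust optimal control via generalized high-order moment expansion. *Optim Control Appl Meth.* 2018;39:489–502.
2. Houska B, Chachuat B. Branch-and-lift algorithm for deterministic global optimization in nonlinear optimal control. *J Optim Theory Appl.* 2014;162:208–248.
3. Houska B, Chachuat B. Global optimization in Hilbert space. *Math Program.* 2019;173:221–249.
4. Živanović Gonzalez S, Geretti L, Bresolin D, Villa T, Collins P. A higher order method for input-affine uncertain systems. *Nonlinear Anal Hybrid Syst.* 2023;47:101266.
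5. Grüne L, Kloeden PE. Higher order numerical schemes for affinely controlled nonlinear systems. *Numer Math.* 2001;89:669–690.
6. Strichartz RS. The Campbell–Baker–Hausdorff–Dynkin formula and solutions of differential equations. *J Funct Anal.* 1987;72:320–345.
7. Ferrucci E, Perrée O, Lyons T. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281; 2026.
8. Clark JMC, Cameron RJ. The maximum rate of convergence of discrete approximations for stochastic differential equations. In: *Stochastic Differential Systems.* Springer; 1980:162–171.
9. Dickinson AS. Optimal approximation of the second iterated integral of Brownian motion. *Stoch Anal Appl.* 2007;25:1109–1128.
10. Gusev R, Romanenkova E, Zaytsev A. The information limits of neural controlled differential equations under sparse observations. arXiv:2611.03887; 2026.
11. DeVore RA, Howard R, Micchelli C. Optimal nonlinear approximation. *Manuscripta Math.* 1989;63:469–478.
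12. Minsky M, Papert S. *Perceptrons.* MIT Press; 1969.
13. Alon N. Splitting necklaces. *Adv Math.* 1987;63:247–253.
14. Volovikov AYu. On a topological generalization of the Tverberg theorem. *Math Notes.* 1996;59:324–326.
15. Jojić D, Panina G, Živaljević R. Splitting necklaces, with constraints. arXiv:1907.09740; 2019.
16. Krieg D, Novak E, Ullrich M. How many continuous measurements are needed to learn a vector? arXiv:2412.06468; 2024.
17. Khodjasteh K, Lidar DA. Fault-tolerant quantum dynamical decoupling. *Phys Rev Lett.* 2005;95:180501.

## APPENDIX A | CONSTRUCTION OF THE PATTERN

We prove Lemma 3. Canceling successive orders by concatenating sign-changed copies is the idea behind the Prouhet–Thue–Morse sequence and concatenated dynamical decoupling [17]. Here we must also ensure that one prescribed bracket survives.

Choose a bracket

$$\beta=[\dots[X_1,X_2],\dots,X_\ell]$$

of degree $p>d$ and a point $z_*\in\mathcal R$ with $\beta(z_*)\ne0$. By continuity along a trajectory, we may take $t_*<T$. Since $\ell\ge2$, the field $\beta$ has no $\partial_t$ component, so $(\beta\iota)(z_*)\neq0$.

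Let $P$ be the set of the $p$ positions at which $X_k=Y_{v_k}$, and index the coordinates of $\Gamma$ by $P$. As $[A,A]=0$, we may assume that $1\in P$ after exchanging the first two entries.

We assemble inputs from pieces of types $1,\dots,\ell$. A piece of type $k$ has duration $\lambda_k$, to be fixed at the end.

- If $k\notin P$, its value is $\bar v$, and its vector field is $X_k=A$.
- If $k\in P$, it carries a sign $\kappa$. Its value is $v_k$ when $\kappa g_k=1$ and $\bar v$ otherwise. Its vector field is $A_k+\tfrac12\kappa g_kX_k$, where $A_k:=A+\tfrac12X_k$.

A finite sequence of pieces has a formal series $U(g)=1+\sum_{j\ge1}U_j(g)$, where $U_j(g)$ is the operator $S_j$ of the corresponding input. This series is the ordered product of the exponentials of the pieces, and $U_j$ is homogeneous of degree $j$ in $\lambda=(\lambda_1,\dots,\lambda_\ell)$.

Concatenating sequences multiplies their series. For any $\gamma\in\Gamma$, changing the signs of the pieces replaces $U(g)$ by $U(\gamma g)$. We write $\doteq$ for equality modulo $\lambda_1^2,\dots,\lambda_\ell^2$.

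**Step 1: producing the bracket.** Let $\chi_k(g):=\prod_{i\in P,\,i\le k}g_i$. We show by induction on $k$ that some sequence of pieces of types at most $k$ satisfies

$$U(g)\doteq\Phi+\chi_k(g)Z,\qquad Z=c\,\lambda_1\cdots\lambda_k\,[\dots[X_1,X_2],\dots,X_k], \tag{A1}$$

where $c>0$, and $\Phi$ is a polynomial in $\lambda_1,\dots,\lambda_k$ that is independent of $g$ and has constant term 1.

For $k=1$, one piece with sign $+1$ suffices. Suppose that (A1) holds for some $k<\ell$. Changing the sign of $g_1$ gives $\bar U\doteq\Phi-\chi_kZ$. Place a piece of type $k+1$ between $U$ and $\bar U$, with sign $+1$ if $k+1\in P$. Write its series as $1+\mu D$ modulo squares, where $\mu=\lambda_{k+1}$. Since $\lambda_iZ\doteq0$ for $i\le k$, the resulting series is

$$U'\doteq U(1+\mu D)\bar U\doteq\Phi(1+\mu D)\Phi+\chi_k\,\mu[Z,D]. \tag{A2}$$

If $k+1\notin P$, this is already (A1) for $k+1$.

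If $k+1\in P$, then $D=A_{k+1}+\tfrac12g_{k+1}X_{k+1}$, and (A2) becomes

$$U'(g)\doteq\Phi'+\Delta(g)+\chi_{k+1}(g)Z', \tag{A3}$$

where

$$\Phi'=\Phi(1+\mu A_{k+1})\Phi,\qquad Z'=\tfrac12\mu[Z,X_{k+1}],$$

$$\Delta(g)=\tfrac12g_{k+1}\,\mu\,\Phi X_{k+1}\Phi+\chi_k(g)\,\mu[Z,A_{k+1}].$$

Let $\gamma$ change the signs of exactly $g_1$ and $g_{k+1}$. Then $\Delta(\gamma g)=-\Delta(g)$, whereas $\chi_{k+1}$ is unchanged. The term $\Delta$ is divisible by $\mu$, and $Z'$ is divisible by $\lambda_1\cdots\lambda_{k+1}$. Therefore

$$U'(g)U'(\gamma g)\doteq(\Phi')^2+[\Delta(g),\Phi']+2\chi_{k+1}(g)Z'.$$

This again has the form (A3), with a middle term that is divisible by $\mu$ and odd under $\gamma$. Its lowest degree in $\lambda$ has increased, because $\Phi'$ has constant term 1.

After $k+1$ such doublings, every monomial of the middle term has degree at least $k+2$ in $k+1$ variables. It thus vanishes modulo squares, which completes the induction.

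**Step 2: removing all other dependence on the signs.** Step 1 leaves monomials containing a square uncontrolled. To handle them, start from (A1) with $k=\ell$ and repeatedly apply the operation

$$(\mathcal SU)(g):=\prod_{\gamma\in G}U(\gamma g),$$

with the factors in any fixed order. Since $\chi(\gamma g)=\chi(g)$,

$$\mathcal SU\doteq(\Phi+\chi Z)^{|G|}\doteq\Phi^{|G|}+|G|\,\chi Z.$$

Thus (A1) persists, with a different positive $c$.

Now give $\lambda$ arbitrary positive values. Call a family of operators *constant* if its members for all $g\in\Gamma$ are equivalent under $\equiv$, and put

$$\widehat U_k:=2^{-p}\sum_{g\in\Gamma}\chi(g)U_k(g).$$

Suppose that $U_1,\dots,U_{k-1}$ are constant. The operator $(\mathcal SU)_j(g)$ equals $\sum_{\gamma\in G}U_j(\gamma g)$ plus products of terms of lower order. By Lemma 1, it is constant for $j<k$. Moreover,

$$\sum_{\gamma\in G}U_k(\gamma g)=\frac12\sum_{g'\in\Gamma}U_k(g')+|G|\,\chi(g)\widehat U_k,$$

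so that

$$(\mathcal SU)_k(g)\equiv\text{const}+|G|\,\chi(g)\widehat U_k. \tag{A4}$$

If $k\le r_d$, we claim that $\widehat U_k\equiv0$. By the definition of the logarithm, $U_k-\Omega_k$ is a noncommutative polynomial in $U_1,\dots,U_{k-1}$, and is therefore constant. By (7),

$$U_k(g)\equiv\text{const}+\widetilde\Omega_k(g).$$

Each integrand in $\widetilde\Omega_k(g)$ involves the input at no more than $d$ times, and hence at most $d<p$ coordinates of $g$. Its sum against $\chi$ is zero, which proves the claim.

By (A4), each application of $\mathcal S$ thus makes one more term constant, up to order $r_d$. After $\ell$ applications, the resulting series, again denoted by $U$, has constant terms $U_1,\dots,U_{\ell-1}$ and satisfies

$$U_\ell(g)\equiv2^{-p}\sum_{g'\in\Gamma}U_\ell(g')+\chi(g)\widehat U_\ell. \tag{A5}$$

The sequence of pieces does not depend on $\lambda$, and these relations hold for every positive $\lambda$.

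**Step 3: fixing the durations.** The vector $(\widehat U_\ell\iota)(z_*)$ is a homogeneous polynomial in $\lambda$. By (A1), its coefficient of $\lambda_1\cdots\lambda_\ell$ is $c(\beta\iota)(z_*)\ne0$. It is therefore nonzero at some $\lambda$ with positive entries. By homogeneity, we may scale this $\lambda$ so that the total duration is 1.

The resulting inputs form a $p$-pattern. Define

$$s_k:=2^{-p}\sum_{g\in\Gamma}U_k(g)\iota,\qquad b:=\widehat U_\ell\iota.$$

These maps are bounded and Lipschitz by Assumption 2, and $b(z_*)\ne0$. A copy of the pattern on an interval of length $h$ has $S_k=h^kU_k(g)$. Since its starting point lies in $\mathcal R$, substituting the relations of Step 2 into (5) gives (10). ∎
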